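\documentclass{article}
\usepackage{a4wide,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\xa}{\mathtt{A}}
\newcommand{\xb}{\mathtt{B}}
\newcommand{\xc}{\mathtt{C}}
\newcommand{\xz}{\mathtt{Z}}
\newcommand{\con}{\mathcal{C}}
\newcommand{\sh}{\mathsf{Sh}}
\newcommand{\cons}{\mathsf{Cons}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Joint Beliefs in Epistemic Graphs with Adjustable Thresholds\\ Are Either Redundant or NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An epistemic graph constrains a probability distribution over sets of arguments. It can therefore speak of joint beliefs, which a labelling of single arguments does not record. We ask when this power can be used efficiently. We consider languages generated by finitely many constraint schemes, with arbitrary connectives, terms and sums, under two assumptions: the belief in a single argument can be bounded freely, and the thresholds of each scheme, one for each inequality, range over an open set, however small. We prove that in every such language either each constraint can be replaced by a constraint on the beliefs in single arguments without changing the possible labellings, or consistency is NP-complete. We derive P versus NP-complete dichotomies for the extensions of these languages by linear atomic constraints, for their extensions by threshold rules, and for the languages without disjunction. The main theorem fails if the thresholds are fixed exactly.
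\end{abstract}

\section{Introduction}

A system that argues with a person needs a model of what that person believes. Many formalisms attach one number to each argument. The epistemic graphs of Hunter, Polberg and Thimm \cite{HPT} use a probability distribution over all sets of arguments. They can thus say that two arguments are unlikely to hold together, or that a third one is rejected once their conjunction is believed. Reasoning with such statements is NP-complete in general \cite{FHM}.

An application, however, uses only a few kinds of constraints. Its designer would like to pick kinds that make real use of the distribution and still permit efficient reasoning. We show that no such choice exists, unless $\mathrm{P}=\mathrm{NP}$, under the following assumptions.

\begin{description}
\item[Reported beliefs] Any upper or lower bound can be placed on the belief in a single argument, as happens when a user answers a question.
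\item[Adjustable thresholds] If a constraint is permitted, then so are the constraints obtained by sufficiently small, independent changes to the thresholds of its inequalities. This is natural when thresholds are estimated from data.
\end{description}

\begin{example}\label{ex:intro}
Let $\xc$ be an argument for booking a vaccination. Let $\xa$ and $\xb$ be the objections that the clinic is far away and that the user has little time. We could model their influence by
\[
p(\xa\lor\xb)>z\rightarrow p(\xc)<z' \qquad\text{or by}\qquad p(\xa\land\xb)>z\rightarrow p(\xc)<z',
\]
with $z$ and $z'$ close to $0.5$. In any graph built from rules of the first kind and reported beliefs, $p(\xa\lor\xb)$ can be replaced by the larger of $p(\xa)$ and $p(\xb)$. The distribution then disappears from the model. Rules of the second kind cannot be eliminated in this way, and they make consistency NP-complete. Our theorem says that every language meeting the two assumptions behaves in one of these two ways.
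\end{example}

\subsection*{Requirements}

A classification of epistemic languages should cope with three features at once.

\begin{description}
\item[Terms] Probabilities of compound terms distinguish a distribution from a labelling.
\item[Connectives] Most constraints in \cite{HPT} are implications, so their sets of solutions need not be convex.
\item[Narrow ranges] A threshold near $0.5$ has a different meaning from one near $0$, and the complexity can depend on which is used. A hardness proof must stay within the permitted values.
\end{description}

\subsection*{State of the Art}

Potyka \cite{Potyka} showed that linear constraints on the beliefs in single arguments can be solved in polynomial time by working with labellings. He asked how far this fragment can be extended, and proved several extensions by terms or disjunctions to be NP-complete. General classifications are known for neighbouring problems. Thapper and \v{Z}ivn\'y \cite{TZ} proved that a finite-valued constraint satisfaction problem is either solved by its basic linear relaxation or NP-hard. That result concerns one linear objective with arbitrary weights, and does not cover connectives or narrow ranges. The work on semilinear constraints in \cite{BJO,BM} covers connectives, but not terms.

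\subsection*{Our Results}

We call a language \emph{local} if a set of constraints is consistent whenever some labelling is compatible with each constraint separately. Under the two assumptions above, we make the following contributions: \emph{1)} every language that is not local is NP-complete (Theorem~\ref{thm:main}), so one small counterexample to locality suffices as a hardness proof; \emph{2)} three complete dichotomies follow (Theorem~\ref{thm:dich}), one of which determines all tractable extensions of Potyka's fragment by finitely many schemes with adjustable thresholds.

\subsection*{Outline of the Paper}

Section~\ref{sec:prelim} gives the background. Section~\ref{sec:lang} defines languages and locality. Section~\ref{sec:results} states the classification, and Section~\ref{sec:hard} develops the hardness argument. Sections~\ref{sec:related} and~\ref{sec:disc} discuss related work and open questions. The proofs are in the appendix.

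\section{Preliminaries}\label{sec:prelim}

Let $V$ be a finite set of arguments. A \emph{world} is an element of $\{0,1\}^V$, and a \emph{belief distribution} $P$ is a probability distribution on worlds. Its \emph{labelling} is the vector $(P(\xa))_{\xa\in V}\in[0,1]^V$.

As in \cite{HPT}, a \emph{term} $\alpha$ is a Boolean combination of arguments, and an \emph{operational formula} is built from expressions $p(\alpha)$ by addition and subtraction. We identify an operational formula with the function $f$ on worlds for which its value is $\E_P f$. An \emph{atom} compares this value with a number, its \emph{threshold}. We allow any rational threshold. A \emph{constraint} is a Boolean combination of atoms that mentions at least one argument. It is \emph{term-free} if all its terms are single arguments.

An \emph{epistemic graph} is a labelled directed graph on $V$ together with a set $\con$ of constraints. It is \emph{consistent} if some distribution satisfies $\con$. The arcs play no part in this condition, so we work with $\con$ alone. Consistency is in NP \cite{FHM}.

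We need one result from the algebraic theory of constraint satisfaction. A \emph{polymorphism} of a relation is an operation that preserves it when applied coordinatewise. It is \emph{cyclic} if it is invariant under cyclic shifts of its inputs. A \emph{primitive positive} formula is built from relation symbols and equality by conjunction and existential quantification.

\begin{theorem}[\cite{BK} and {\cite[Theorems 1.3 and 1.4]{BOP}}]\label{thm:cyclic}
Let $R$ be a relation on a finite set $Y$, and let $r>|Y|$ be a prime. If $R$ has no cyclic polymorphism of arity $r$, then for some $n$ a primitive positive formula over $R$ defines a digraph on $Y^n$ that has homomorphisms to and from the triangle $K_3$.
\end{theorem}

\section{Constraint Languages}\label{sec:lang}

\subsection{Schemes}

Every constraint can be written with $\land$, $\lor$ and atoms of the forms $f\le z$ and $f<z$. To do so, we push negations inwards, change signs where needed, and split $=$ and $\ne$ into two inequalities. We use this form in the definition, and keep implications in examples for readability.

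\begin{definition}
A \textbf{scheme} is a formula built with $\land$ and $\lor$ from atoms $f_j\le z_j$ or $f_j<z_j$ ($1\le j\le m$) over placeholder arguments, where each $z_j$ occurs once. It comes with a \textbf{range} $T\subseteq\mathbb{R}^m$, which is a finite union of open rational polyhedra. An \textbf{instance} replaces the placeholders by arguments, not necessarily distinct, and $z$ by a rational point of $T$.

A \textbf{language} $\Gamma$ is a finite set of schemes that includes the \textbf{belief bounds} $p(\xa)\le z$ and $p(\xa)\ge z$ with range $\mathbb{R}$. The problem $\cons(\Gamma)$ asks whether a finite set of instances of schemes in $\Gamma$ is consistent.
\end{definition}

Thus both assumptions from the introduction are part of the word ``language''.

\subsection{Shadows and Locality}

\begin{definition}
The \textbf{shadow} $\sh(\con)\subseteq[0,1]^V$ is the set of labellings of the distributions satisfying $\con$. We write $\sh(\varphi)$ for $\sh(\{\varphi\})$. The set $\con$ is \textbf{locally consistent} if $\bigcap_{\varphi\in\con}\sh(\varphi)\ne\emptyset$. A language is \textbf{local} if all its finite locally consistent sets of constraints are consistent.
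\end{definition}

\begin{example}\label{ex:triangle}
Give each of three arguments belief $0.5$, and require each pairwise conjunction to have probability at most $0.1$. Every single constraint is compatible with these beliefs. Together, they would give the disjunction of the three arguments probability at least $1.5-0.3>1$. A language containing these constraints is not local.
\end{example}

\begin{proposition}\label{prop:shadow}
Let $\Gamma$ be a local language. Then $\sh(\con)=\bigcap_{\varphi\in\con}\sh(\varphi)$ for every finite set $\con$ of its constraints. Moreover, $\con$ can be translated in polynomial time, one constraint at a time, into a term-free set with the same shadow.
\end{proposition}

This is the sense in which joint beliefs are redundant. The translated graph entails the same term-free formulae as the original one. In particular, the two graphs agree on argument coverage and on effectiveness of relations, as defined in \cite{HPT}.

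When the thresholds are completely free, locality has a familiar description. A function $f$ is \emph{submodular} if $f(x\land y)+f(x\lor y)\le f(x)+f(y)$ for all worlds $x,y$.

\begin{proposition}\label{prop:free}
A language in which every range is the whole space is local if and only if every function $f_j$ in its schemes is submodular.
\end{proposition}

Example~\ref{ex:half} below shows that narrower ranges give further local languages.

\section{Complexity of Reasoning}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a language, that is, a finite set of schemes with open ranges that includes the belief bounds. If $\Gamma$ is not local, then $\cons(\Gamma)$ is NP-complete under polynomial-time many-one reductions.

Moreover, there is then an integer $N$ for which it is NP-hard to distinguish inconsistent inputs from inputs satisfied by a distribution with all probabilities in $\{0,1/N,\ldots,1\}$.
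\end{theorem}

The second part says that hardness persists if the distribution is confined to a suitable finite scale, as in the restricted semantics of \cite{HPT}.

For a local language, what remains is a problem about labellings. We can settle it in the presence of either of the two families of constraints that recur in \cite{HPT}. A \emph{linear atomic constraint} is an inequality $\sum_i c_i\,p(\xa_i)\le c$ with rational coefficients. A \emph{threshold rule} is an implication $p(\xa)\mathbin{\#}z\rightarrow p(\xb)\mathbin{\#'}z'$ with $\#,\#'\in\{<,\le,>,\ge\}$. A set of labellings is \emph{median-closed} if it contains the coordinatewise median of any three of its members.

\begin{theorem}\label{thm:dich}
Let $\Gamma$ be a language. Each of the following problems is in P under the stated condition, and is NP-complete otherwise.
\begin{enumerate}
\item Consistency for $\Gamma$ together with all linear atomic constraints. The condition is that $\Gamma$ is local and every instance of its schemes has a convex shadow.
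\item Consistency for $\Gamma$ together with all threshold rules. The condition is that $\Gamma$ is local and every instance of its schemes has a median-closed shadow.
\item $\cons(\Gamma)$, when no scheme contains $\lor$. The condition is that $\Gamma$ is local.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:group}
Consider the rules of Example~\ref{ex:intro}, with any nonempty range inside $(0,1)^2$. The first rule uses only submodular functions, so it gives a local language. Its shadow is described by two threshold rules, and part 2 of Theorem~\ref{thm:dich} gives a polynomial algorithm.

For the second rule, set the belief in $\xc$ to $1$. This leaves $p(\xa\land\xb)\le z$. Impose it on all pairs among $n$ arguments of belief $b=(1+z)/2$. Each constraint is compatible with these beliefs. The number of true arguments has nonnegative variance, so a solution requires $nb+n(n-1)z\ge n^2b^2$. Since $b^2>z$, this fails for large $n$. The language is therefore NP-complete, however narrow the range.
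\end{example}

\begin{example}\label{ex:half}
Consider $p(\xc)>z'\rightarrow p(\xa\land\neg\xb)>z$, with a range inside $(0,1)^2$. It says that a user who believes $\xc$ sides with $\xa$ against $\xb$.

Suppose that $z>0.5$ throughout the range. Given a labelling, draw $u$ uniformly from $[0,1]$. Make the more probable literal of each argument true exactly when $u$ is below its probability. If $p(\xa\land\neg\xb)>z$ is compatible with the labelling, then $\xa$ and $\neg\xb$ are the more probable literals, and this distribution gives their conjunction the largest possible probability. So the language is local, although its atom is not submodular. Its shadows are median-closed, so it is tractable.

Now suppose that the range contains a point with $z<0.5$. Choose a rational $b$ with $b(1-b)<z<b\le0.5$. Among arguments of belief $b$, the consequent says $p(\xa\land\xb)<b-z$, and $0<b-z<b^2$. The argument of Example~\ref{ex:group} shows that the language is NP-complete. The boundary of tractability is thus the usual threshold for belief.
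\end{example}

\begin{example}\label{ex:rigid}
Openness of the ranges cannot be dropped. Take the belief bounds and the single fixed constraint $p(\xa\leftrightarrow\xb)\le0$. A triangle with beliefs $0.5$ is locally consistent and inconsistent. Yet consistency is in P: we test whether the constrained pairs form a bipartite graph, and then solve the bounds together with the equations $p(\xa)+p(\xb)=1$.
\end{example}

\section{From Non-Locality to Hardness}\label{sec:hard}

Throughout this section, $\Gamma$ is not local. We first extract a linear inequality that behaves as if the disjunctions were absent. We then find a symmetry that some of its tight worlds break, and use it to build a hard relation.

We write $e$ both for a constraint and for its set of arguments. A \emph{copy} of a constraint is obtained by renaming its arguments injectively. A \emph{cycle} of length $k\ge2$ consists of distinct members $e_1,\ldots,e_k$ of a family of constraints and distinct arguments $v_i\in e_i\cap e_{i+1}$, with indices taken modulo $k$.

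A \emph{local family} $\nu$ consists of a distribution $\nu_v$ on $\{0,1\}$ for each argument and a distribution $\nu_e$ on $\{0,1\}^e$ for each constraint, such that $\nu_e$ has marginal $\nu_v$ for every $v\in e$. We do not require $\nu_e$ to satisfy $e$.

\subsection{A Tight Inequality}

Let $K$ be a family of constraints whose atoms are indexed by $j\in J$. We write $K(\tau)$ for the result of replacing each atom $j$ by the non-strict atom $f_j\le\tau_j$.

\begin{lemma}\label{lem:tight}
There are a finite family $K$ of $\Gamma$-constraints without cycles of length $2$ or $3$, rational vectors $t^*$ and $w\ge0$, a rational distribution $\mu$, and a neighbourhood $U$ of $t^*$ within the ranges of the schemes, with the following properties. Put
\[
g_e=\sum_{j\text{ atom of }e}w_j(f_j-t_j^*),\qquad F=\sum_{e\in K}g_e .
\]
\begin{enumerate}
\item[(a)] $\mu$ satisfies $K(t^*)$, and $\E_\mu f_j=t_j^*$ whenever $w_j>0$.
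\item[(b)] If $\tau\in U$ and $P$ satisfies $K(\tau)$, then $\E_Pf_j\le\tau_j$ whenever $w_j>0$.
\item[(c)] $F(x)\ge0$ for every world $x$.
\item[(d)] Some local family has $F(\nu):=\sum_e\E_{\nu_e}g_e<0$.
\end{enumerate}
\end{lemma}

Property (b) removes the disjunctions. Near $t^*$, every solution satisfies the atoms of positive weight, whichever other disjuncts it uses. From now on we fix these data, and $V$ denotes the set of arguments of $K$.

\subsection{Breaking a Symmetry}

For a local family $\nu$, let $F^\times(\nu)\ge0$ be the expectation of $F$ under the product of the $\nu_v$. We measure the correlation in $\nu$ by
\[
\kappa(\nu)=\max_{e\in K,\ v\in e}\frac{\Var\big(\E_{\nu_e}[x_v\mid x_{e\setminus\{v\}}]\big)}{\Var(x_v)},
\]
where $0/0=0$.

\begin{lemma}\label{lem:flat}
If $F$ vanishes on a subcube of $\{0,1\}^V$, then every $g_e$ is affine on that subcube. Consequently, $F^\times(\nu)=0$ implies $F(\nu)=0$.
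\end{lemma}

The next estimate is relative to $F^\times(\nu)$. An additive estimate would not suffice, because $F^\times(\nu)$ may tend to zero in our construction.

\begin{lemma}\label{lem:weak}
For every $\eta>0$ there is $\rho>0$ such that $\kappa(\nu)\le\rho$ implies $F(\nu)\ge-\eta F^\times(\nu)$.
\end{lemma}

Given functions $\phi_v:\{0,1\}^n\to\{0,1\}$, we obtain a local family $\phi(\nu)$ by drawing $n$ independent samples from $\nu_e$ and applying $\phi_v$ to the $n$ values of $v$.

\begin{lemma}\label{lem:decay}
Let $\kappa(\nu)\le\rho\le1$, and let $n$ be sufficiently large in terms of $\nu$. If every $\phi_v$ is invariant under a transitive group of permutations of its inputs, then $\kappa(\phi(\nu))\le\rho-\rho(1-\rho)/128$.
\end{lemma}

\begin{definition}
A \textbf{cloud} consists of disjoint finite sets $\Omega_v$ ($v\in V$), strictly positive distributions $\omega_v$ on them, and for each $e$ a distribution $\omega_e$ on $\prod_{v\in e}\Omega_v$ with marginals $\omega_v$. A \textbf{state} is a map $x:\bigcup_v\Omega_v\to\{0,1\}$. It sends $\omega$ to a local family $x(\omega)$. Its \textbf{local value} and \textbf{independent value} are
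\[
L(x)=F(x(\omega)),\qquad I(x)=F^\times(x(\omega)).
\]
\end{definition}

\begin{lemma}\label{lem:cloud}
There are a cloud, an involution $\sigma$ preserving each $\Omega_v$ and each $\omega_e$, and a number $\lambda>0$ such that $G=L+\lambda I$ has the following properties.
\begin{enumerate}
\item[(a)] $G\ge0$. Its zero set $X$ is the union of $X_0=\{x:I(x)=0\}$ and the nonempty set $X_*=\{x\in X:I(x)>0\}$.
\item[(b)] No state in $X_*$ is invariant under $\sigma$.
\item[(c)] A state in $X_0$ and a state in $X_*$ never differ at just one element.
\end{enumerate}
\end{lemma}

\subsection{A Hard Relation}

We now regard each element of $\Omega_v$ as an argument of \emph{sort} $v$, and take several disjoint copies of the cloud. A \emph{form} is a finite sum of expressions $c\,g_e(u)$, where $c>0$ and the tuple $u$ contains one argument of each sort in $e$. The functions $L$, $I$ and $G$ are forms. The form $I$ contains $g_e(u)$ for every such tuple $u$ inside the cloud.

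\begin{lemma}\label{lem:relation}
Let $r>|X|$ be an odd prime. There is a form $\Theta\ge0$ on $r$ main clouds and some auxiliary clouds with the following properties.
\begin{enumerate}
\item[(a)] $\Theta$ contains $g_e(u)$ for every $e$ and every tuple $u$ of the right sorts inside a main cloud.
\item[(b)] The projection of its zero set to the main clouds is $R_0\cup R_*$, with $R_0\subseteq X_0^r$ and $R_*\subseteq X_*^r$.
\item[(c)] $R_*$ is nonempty, is closed under cyclic shifts, and contains no constant tuple.
\end{enumerate}
\end{lemma}

By Theorem~\ref{thm:cyclic}, the relation $R_*$ can encode $3$-colouring. In the reduction, the intended distribution follows $\mu$ most of the time and encodes a colouring with a small probability. All thresholds therefore stay close to $t^*$. Permuting the colours at random lets us compute these thresholds without knowing a colouring.

\section{Related Work}\label{sec:related}

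\subsection{Probabilistic Logic and Argumentation}

The epistemic language is a variant of the logic of Fagin, Halpern and Megiddo \cite{FHM}. Probabilistic satisfiability is NP-hard already for clauses of two literals \cite{GKP}. The closest work to ours is \cite{Potyka}, which replaces distributions by labellings for linear atomic constraints. Theorem~\ref{thm:main} supplies a converse: under our assumptions, such a replacement is possible in every tractable language, unless $\mathrm{P}=\mathrm{NP}$. A different route to tractability restricts the graph instead of the language, by acyclicity \cite{Vorobev} or bounded treewidth \cite{GGW}.

\subsection{Valued Constraint Satisfaction}

Our alternative between locality and hardness is modelled on \cite{TZ}. The use of a symmetry of order two is inspired by \cite{KTZ}. For languages with free thresholds and no disjunction, a dichotomy already follows from the Boolean classification in \cite{CCJK} and the equivalence of optimization and separation. Proposition~\ref{prop:free} is a routine use of the Lov\'asz extension \cite{Lovasz}. These results do not decide languages with narrow ranges. The tractable language in Example~\ref{ex:half}, for instance, has an NP-hard valued counterpart.

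Lemma~\ref{lem:decay} is a simple version of the correlation decay of Brown-Cohen and Raghavendra \cite{BR}. The proof of Lemma~\ref{lem:tight} adapts the random construction of instances without short cycles from \cite{FV} and the shifting technique of \cite{Baker}. To our knowledge, the new ingredients are the removal of disjunctions in Lemma~\ref{lem:tight}(b), the relative estimate in Lemma~\ref{lem:weak}, and a hardness construction that stays arbitrarily close to one solution.

\subsection{Semilinear Constraints}

Term-free constraints define semilinear sets. Essential convexity \cite{BJO} and closure under medians \cite{BM} are known boundaries of tractability for such sets. The term-free parts of Theorem~\ref{thm:dich} adapt these results, and we use the algorithm of \cite{BM}. Our contribution to that theorem is the treatment of terms.

\section{Discussion}\label{sec:disc}

With belief bounds and adjustable thresholds, a language can make essential use of the belief distribution only at the price of NP-completeness. The result meets the three requirements from the introduction, since terms and connectives are arbitrary and ranges may be as narrow as desired.

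Three questions remain. First, Theorem~\ref{thm:main} reduces local languages to term-free ones, but we classify the latter only in the cases of Theorem~\ref{thm:dich}. Second, non-locality always has a finite witness, but we have a decision procedure for locality only when the thresholds are free. Third, Example~\ref{ex:rigid} shows that exactly fixed thresholds allow further tractable cases. We do not know whether the disjunction-free languages of that kind have a dichotomy.

\begin{thebibliography}{99}
\bibitem{Baker} B.~S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{Journal of the ACM}, 41(1):153--180, 1994.
\bibitem{BK} L.~Barto and M.~Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Logical Methods in Computer Science}, 8(1), 2012.
\bibitem{BOP} L.~Barto, J.~Opr\v{s}al, and M.~Pinsker. The wonderland of reflections. \emph{Israel Journal of Mathematics}, 223:363--398, 2018.
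\bibitem{BJO} M.~Bodirsky, P.~Jonsson, and T.~von Oertzen. Essential convexity and complexity of semi-algebraic constraints. \emph{Logical Methods in Computer Science}, 8(4), 2012.
\bibitem{BM} M.~Bodirsky and M.~Mamino. A polynomial-time algorithm for median-closed semilinear constraints. arXiv:1808.10068, 2018.
\bibitem{BR} J.~Brown-Cohen and P.~Raghavendra. Combinatorial optimization algorithms via polymorphisms. arXiv:1501.01598, 2015.
\bibitem{CCJK} D.~Cohen, M.~Cooper, P.~Jeavons, and A.~Krokhin. The complexity of soft constraint satisfaction. \emph{Artificial Intelligence}, 170(11):983--1016, 2006.
\bibitem{FHM} R.~Fagin, J.~Y. Halpern, and N.~Megiddo. A logic for reasoning about probabilities. \emph{Information and Computation}, 87:78--128, 1990.
\bibitem{FV} T.~Feder and M.~Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. \emph{SIAM Journal on Computing}, 28(1):57--104, 1998.
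\bibitem{GGW} R.~Ganian, M.~Gr\"undel, and S.~Wietheger. Gateways to tractability for satisfiability in Pearl's causal hierarchy. arXiv:2511.08091, 2025.
\bibitem{GKP} G.~Georgakopoulos, D.~Kavvadias, and C.~H. Papadimitriou. Probabilistic satisfiability. \emph{Journal of Complexity}, 4(1):1--11, 1988.
\bibitem{HPT} A.~Hunter, S.~Polberg, and M.~Thimm. Epistemic graphs for representing and reasoning with positive and negative influences of arguments. \emph{Artificial Intelligence}, 281:103236, 2020. arXiv:1802.07489.
\bibitem{KTZ} V.~Kolmogorov, J.~Thapper, and S.~\v{Z}ivn\'y. The power of linear programming for general-valued CSPs. \emph{SIAM Journal on Computing}, 44(1):1--36, 2015.
\bibitem{Lovasz} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.
\bibitem{Potyka} N.~Potyka. A polynomial-time fragment of epistemic probabilistic argumentation. arXiv:1811.12083, 2018.
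\bibitem{Schaefer} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proceedings of STOC'78}, pages 216--226, 1978.
\bibitem{TZ} J.~Thapper and S.~\v{Z}ivn\'y. The complexity of finite-valued CSPs. \emph{Journal of the ACM}, 63(4):37, 2016.
\bibitem{Vorobev} N.~N. Vorob'ev. Consistent families of measures and their extensions. \emph{Theory of Probability and Its Applications}, 7(2):147--163, 1962.
\end{thebibliography}

\section{Proof Appendix}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:shadow}}]
Shadows are projections of rational semilinear sets, so they are rational semilinear. The inclusion $\sh(\con)\subseteq\bigcap_\varphi\sh(\varphi)$ is immediate. If it were proper, the difference would contain a rational labelling $b$. Adding bounds that fix the labelling to $b$ would give a locally consistent and inconsistent set.

For the translation, eliminate the quantifiers from the definition of $\sh(\varphi)$, keeping the thresholds as free variables. This is done once for each scheme and each pattern of repeated arguments. An instance is then translated by substituting its thresholds.
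\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:free}}]
Given a labelling $b$, draw $u$ uniformly from $[0,1]$ and make $v$ true when $u<b_v$. Among the distributions with labelling $b$, this one minimizes the expectation of every submodular function \cite{Lovasz}. Identifying arguments preserves submodularity. So if all $f_j$ are submodular, this distribution satisfies every constraint whose shadow contains $b$.

Suppose that some $f_j$ is not submodular. Extreme thresholds make the other atoms of its scheme true or false as desired, so we can isolate atom $j$. There is a way to fix all but two of its arguments to $0$ or $1$ such that $f_j(1,1)+f_j(0,0)>f_j(1,0)+f_j(0,1)$. Fix them by bounds, and give the remaining arguments $\xa,\xb$ belief $0.5$. Then $\E f_j$ is a strictly increasing affine function of $p(\xa\land\xb)$, and Example~\ref{ex:triangle} applies, with either a strict or a non-strict atom.
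\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tight}}]
\emph{Step 1: a closed counterexample.} Take a locally consistent and inconsistent set. Choose a rational labelling $b$ in all its shadows, and for each constraint a satisfying distribution with labelling $b$. Lower the thresholds of the strict atoms slightly, within the ranges, so that these distributions remain solutions. For the rest of the proof, read all atoms as non-strict. The new constraints imply the old ones, so they are inconsistent. Add the bounds $p(v)\le b_v$ and $p(v)\ge b_v$ for every argument, and call them \emph{pins}. Let $\con_0$ be the resulting set, $V_0$ its set of arguments, and $q=|\con_0|$.

By openness and compactness, there is $\varepsilon_0>0$ with three properties.
\begin{enumerate}
\item[(i)] Raising the thresholds by at most $\varepsilon_0$ each keeps them within their ranges.
\item[(ii)] $\con_0$ stays inconsistent when all thresholds are raised by $\varepsilon_0$.
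\item[(iii)] Let $S$ be a set of atoms of one constraint $e$. Suppose that a distribution on $\{0,1\}^e$ with labelling within $\varepsilon_0$ of $b$ satisfies $S$ with thresholds raised by $\varepsilon_0$. Then a distribution with labelling exactly $b$ satisfies $S$ with the original thresholds.
\end{enumerate}

\emph{Step 2: removing short cycles.} Fix an integer $\ell$. We construct an inconsistent family of copies of constraints of $\con_0$ with no cycle of length at most $\ell$.

By Chebyshev's inequality, there is $k$ with the following property. If $P$ satisfies a constraint of $\con_0$, then the empirical distribution of $k$ independent samples from $P$ satisfies it with thresholds raised by $\varepsilon_0$, except with probability at most $1/(4q)$.

Use the arguments $V_0\times\{1,\ldots,n\}$. A random copy of $e$ replaces each $v\in e$ by $(v,i_v)$, with the $i_v$ independent and uniform. Call a $k$-tuple of worlds a \emph{panel}. A panel \emph{rejects} a copy if its empirical distribution violates that copy with thresholds raised by $\varepsilon_0$. By (ii), for every panel and every choice of $(i_v)_{v\in V_0}$, at least one of the $q$ resulting copies is rejected. Hence, for a fixed panel, the rejection probabilities of the $q$ random copies sum to at least $1$.

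Draw $M=cn$ independent random copies of each constraint. By Hoeffding's inequality, a fixed panel rejects fewer than $M/2$ of them with probability at most $\exp(-M/(2q))$. There are $2^{kn|V_0|}$ panels. For a large constant $c$, every panel therefore rejects at least $M/2$ copies, with probability tending to $1$.

A random copy contains two given distinct arguments with probability at most $n^{-2}$. So the expected number of cycles of length $i$ is at most $(qM)^i(n|V_0|)^in^{-2i}$, which is independent of $n$. For large $n$ we can thus choose an outcome and delete at most $M/8$ copies, so that no cycle of length at most $\ell$ remains and every panel rejects at least $3M/8$ copies. If the remaining family had a solution, a panel sampled from it would reject at most $M/4$ copies in expectation. Hence the family is inconsistent.

\emph{Step 3: almost consistency.} Take $\ell=2D+1$ for a large integer $D$. Extend $b$ by $b_{(v,i)}=b_v$, and add the pins for all arguments. They lie on no cycle. Delete constraints other than pins for as long as the family stays inconsistent. Call the result $K$, and its threshold vector $t$.

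The pins alone are consistent, so $K$ contains another constraint $e_0$. Let $P$ satisfy $K\setminus\{e_0\}$. Its labelling is $b$. For $e\ne e_0$ let $\pi_e$ be the marginal of $P$ on $e$. Let $\pi_{e_0}$ satisfy $e_0$ and have labelling $b$.

Call two arguments adjacent if they share a constraint. The \emph{depth} of an argument is its distance from the set $e_0$. The constraints whose arguments all have depth less than $D$ contain no cycle. Their distributions $\pi_e$ agree on single arguments, so they can be glued, one constraint at a time, to a distribution $P'$ on these arguments.

Choose $i$ uniformly from $\{0,\ldots,D-1\}$. Sample the arguments of depth at most $i$ from $P'$, and the others independently from $P$. Depths within one constraint differ by at most $1$. Hence each $e$ has law $\pi_e$ for all but at most one value of $i$. The marginal of the mixture on $e$ is thus within $1/D$ of $\pi_e$ in total variation. For large $D$, the family $K(t+\frac{\varepsilon_0}{2}\mathbf 1)$ is consistent.

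\emph{Step 4: a generic boundary point.} Call $S\subseteq J$ \emph{sufficient} if the truth of its atoms makes all constraints of $K$ true. For sufficient $S$, put
\[
\Sigma_S=\{\tau\in\mathbb{R}^J:\text{ some }P\text{ has }\E_Pf_j\le\tau_j\text{ for all }j\in S\}.
\]
This is a closed rational polyhedron. It is closed under increasing coordinates, and so is full-dimensional. The family $K(\tau)$ is consistent exactly when $\tau$ lies in $\Sigma=\bigcup_S\Sigma_S$. Let $\mathcal H$ be the finite set of hyperplanes spanned by facets of the $\Sigma_S$. Each has a nonzero nonnegative normal.

Since $\Sigma$ is closed and $t\notin\Sigma$, we can choose a rational $t'\notin\Sigma$ with $t<t'<t+\frac{\varepsilon_0}{2}\mathbf 1$ in every coordinate. We choose it generically, so that no point of the line $t'+\mathbb{R}\mathbf 1$ lies on two members of $\mathcal H$. Let $t^*$ be the first point of the ray $t'+\mathbb{R}_{\ge0}\mathbf 1$ that lies in $\Sigma$. By Step 3, $t<t^*<t+\varepsilon_0\mathbf 1$.

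Every $\Sigma_S$ containing $t^*$ has $t^*$ on its boundary. Exactly one member of $\mathcal H$ passes through $t^*$. Let $w\ge0$ be a rational normal of it. Then $w\cdot\tau\ge w\cdot t^*$ holds on every $\Sigma_S$ containing $t^*$. As $\Sigma_S$ does not restrict the coordinates outside $S$, every such $S$ contains the support of $w$.

Choose $U$ within the ranges and disjoint from all $\Sigma_S$ that miss $t^*$. If $P$ satisfies $K(\tau)$ with $\tau\in U$, then the atoms it satisfies form a sufficient set $S$ with $\tau\in\Sigma_S$. So $t^*\in\Sigma_S$, and (b) follows.

Now fix a sufficient $S$ with $t^*\in\Sigma_S$, and a rational distribution $\mu$ witnessing this. For every world $x$, the vector $(f_j(x))_j$ lies in $\Sigma_S$, which gives (c). The sum $\E_\mu F=\sum_jw_j(\E_\mu f_j-t_j^*)$ is nonnegative and has no positive summand, which gives (a).

Finally, $S$ contains the pins, so the labelling of $\mu$ is within $\varepsilon_0$ of $b$. By (iii), each $e$ has a distribution $\nu_e$ with labelling $b$ that satisfies the atoms of $e$ in $S$ at the thresholds $t$. These form a local family with $F(\nu)\le w\cdot(t-t^*)<0$. This is (d).
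\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:flat}}]
Expand each $g_e$ on the subcube as a multilinear polynomial. Two constraints share at most one argument, so a monomial of degree at least $2$ occurs in at most one $g_e$. Since the sum vanishes, no such monomial occurs.

If $F^\times(\nu)=0$, then $F$ vanishes on the product of the supports of the $\nu_v$. Each $g_e$ is affine there, so its expectation depends only on the $\nu_v$. Hence $F(\nu)=F^\times(\nu)=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:weak}}]
Write $b_v=\nu_v(1)$. If the event $Z$ depends only on $e\setminus\{v\}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cov}
\big|\nu_e(x_v=1,\,Z)-b_v\,\nu_e(Z)\big|\le\sqrt{\kappa(\nu)\,b_v\,\nu_e(Z)}.
\end{equation}
Applying this to one argument at a time yields $F(\nu)=F^\times(\nu)+O(\sqrt{\kappa(\nu)})$.

Suppose that the lemma fails. Then there is a sequence of local families with $\kappa\to0$ and $F(\nu)<-\eta m$, where $m=F^\times(\nu)$. Lemma~\ref{lem:flat} gives $m>0$, and the estimate above gives $m\to0$. Pass to a subsequence and exchange the truth values of some arguments, so that each $b_v$ has a limit in $[0,1)$ and each $b_v/m$ has a limit in $[0,\infty]$. Partition $V$ into
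\[
V_1=\{v:\lim b_v>0\},\qquad V_2=\{v:b_v\to0,\ b_v/m\to\infty\},\qquad V_3=\{v:b_v=O(m)\}.
\]
Under the product distribution, a world whose true arguments lie in $V_1$ has probability bounded away from zero. For $v\in V_2$, a world whose true arguments lie in $V_1\cup\{v\}$ has probability at least a constant times $b_v$. Both quantities are much larger than $m$. So $F$ vanishes on all these subcubes, and by Lemma~\ref{lem:flat} each $g_e$ is affine on each of them.

Let $1_v$ be the world in which only $v$ is true, and put
\[
h_e(x)=g_e(x)-g_e(0)-\sum_{v\in V_1\cup V_2}\big(g_e(1_v)-g_e(0)\big)x_v .
\]
The subtracted affine functions sum to zero over $e$. Therefore $F=\sum_eh_e$ and $F(\nu)=\sum_e\E_{\nu_e}h_e$. Also, $h_e(x)=0$ whenever $e$ has no true argument, or has just one and it lies outside $V_3$.

Take an assignment to $e$ with no true argument in $V_3$, and extend it by zeros. Every other constraint has at most one true argument, and so contributes zero. Thus $h_e\ge0$ on such assignments.

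For $v\in e\cap V_3$, let $a_{e,v}$ be the minimum of $h_e$ over the assignments in which $v$ is the only true argument from $V_3$. The constraints containing $v$ meet only in $v$. We can therefore combine their minimizers and extend them by zeros. As there are no cycles of length $2$ or $3$, a constraint not containing $v$ then has at most one true argument, which is outside $V_3$. It contributes zero. Hence $\sum_{e\ni v}a_{e,v}\ge0$.

For a large constant $c$ we now have, in every world,
\[
h_e(x)\ge\sum_{v\in e\cap V_3}a_{e,v}x_v-c\sum_{\{u,v\}\subseteq e\cap V_3,\ u\ne v}x_ux_v .
\]
Take expectations and sum over $e$. The linear terms have a nonnegative total. By \eqref{eq:cov}, each quadratic term has expectation at most $b_ub_v+\sqrt{\kappa b_ub_v}=o(m)$. So $F(\nu)\ge-o(m)$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:decay}}]
Fix $v\in e$. We may assume that $\phi_v$ is not almost surely constant, so that $0<b_v<1$, where $b_v=\nu_v(1)$. Let $\chi_i$ be the value of $v$ in sample $i$, normalized to mean $0$ and variance $1$. Normalize $\phi_v$ in the same way and expand it as
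\[
\psi=\sum_{S\ne\emptyset}c_S\prod_{i\in S}\chi_i,\qquad \sum_Sc_S^2=1 .
\]
Put $W=\sum_ic_{\{i\}}^2$. Conditioning on all sampled values of $e\setminus\{v\}$ replaces the $\chi_i$ by independent variables of mean $0$ and variance at most $\rho$. The conditional expectation of $\psi$ therefore has variance at most
\[
\sum_Sc_S^2\rho^{|S|}\le W\rho+(1-W)\rho^2=\rho-(1-W)\rho(1-\rho).
\]
Conditioning only on the outputs of the other $\phi_u$ cannot increase this variance.

It remains to show that $1-W\ge1/128$. We may assume $W\ge1/2$. By transitivity, the linear part of $\psi$ is $\psi_1=\pm\sqrt{W/n}\sum_i\chi_i$. By the central limit theorem, $\psi_1$ lies in any given interval of length $1/4$ with probability at most $1/(4\sqrt\pi)+o(1)$, uniformly in the interval and in $W$. For large $n$ this is at most $1/4$. Since $\psi$ takes only two values, $|\psi-\psi_1|\ge1/8$ with probability at least $1/2$. Thus $1-W=\E(\psi-\psi_1)^2\ge1/128$.
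\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cloud}}]
Mix the family from Lemma~\ref{lem:tight}(d) with a small multiple of the uniform family. This gives a family $\nu$ of full support with $F(\nu)<0$. Full support implies $\kappa(\nu)<1$. By Lemma~\ref{lem:flat}, $F^\times(\nu)>0$. Put $\eta=-F(\nu)/F^\times(\nu)>0$.

Suppose that we have a local family with $\kappa(\nu)\le\rho<1$ and $-F(\nu)\ge\eta F^\times(\nu)>0$. Take $n=2^k$ large enough for Lemma~\ref{lem:decay}. Form the cloud with $\omega_e=\nu_e^{\otimes n}$, where $\Omega_v$ is the support of $\omega_v=\nu_v^{\otimes n}$. The group $\mathbb{Z}_2^k$ acts regularly on the $n$ coordinates and preserves the cloud.

For a subgroup $H$, let $\lambda_H$ be the least $\lambda\ge0$ such that $L+\lambda I\ge0$ on all $H$-invariant states. It is finite by Lemma~\ref{lem:flat}. The state that reads the first coordinate induces $\nu$, so $\lambda_{\{0\}}\ge\eta$.

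Take a chain of subgroups from $\{0\}$ to $\mathbb{Z}_2^k$, each of index two in the next. Suppose first that $\lambda_H$ is constant along the chain. Then some fully invariant state has $-L\ge\eta I>0$. The family it induces meets our supposition, with $\rho$ replaced by $\rho-\rho(1-\rho)/128$, and we repeat the construction with it. This cannot go on forever, because $\rho$ would tend to zero, contrary to Lemma~\ref{lem:weak} applied with $\eta/2$.

At some stage, therefore, consecutive subgroups $H<H'$ have $\lambda_H>\lambda_{H'}$. Take the quotient of the cloud by $H$. Let $\sigma$ be induced by an element of $H'\setminus H$, and put $\lambda=\lambda_H$. The states of the quotient are the $H$-invariant states, and its $\sigma$-invariant states are the $H'$-invariant ones. Together with Lemma~\ref{lem:flat}, this gives (a) and (b).

For (c), let $I(y)=0$, and let $x$ differ from $y$ only at $a\in\Omega_v$. Select one element from every $\Omega_u$ as follows. Select $a$ for $v$. For each $e\ni v$, sample the elements for $e\setminus\{v\}$ from $\omega_e$ conditioned on $a$. These choices do not conflict, since the constraints meet only in $v$. Select the remaining elements arbitrarily. Reading $x$ and $y$ at the selected elements gives random worlds $\bar x$ and $\bar y$, and
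\[
L(x)-L(y)=\omega_v(a)\,\E\big[F(\bar x)-F(\bar y)\big].
\]
Since $I(y)=0$, we have $F(\bar y)=0$ for every selection, and also $L(y)=0$. Hence $L(x)\ge0$. Every state in $X_*$ has $L=-\lambda I<0$, so $x\notin X_*$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:relation}}]
For states $x,y$, let $\Psi(x,y)$ be the expectation of $G(z)$, where each value of $z$ is taken independently and uniformly from $x$ or $y$. This is a nonnegative form on two clouds. It is symmetric, and it satisfies $\Psi(\sigma x,\sigma y)=\Psi(x,y)$ and $\Psi(x,x)=G(x)$.

If $\Psi(x,y)=0$, then the whole subcube between $x$ and $y$ lies in $X$. By Lemma~\ref{lem:cloud}(c), it lies entirely in $X_0$ or entirely in $X_*$. The subcube between $x$ and $\sigma x$ contains a $\sigma$-invariant state. By Lemma~\ref{lem:cloud}(b), therefore,
\begin{equation}\label{eq:twist}
\Psi(x,\sigma x)>0\qquad\text{for all }x\in X_* .
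\end{equation}

We will construct a nonnegative combination $\Phi$ of expressions $\Psi(x_i,x_j)$, $\Psi(x_i,\sigma x_j)$ and $-I(x_i)$. It will be nonnegative when all states lie in $X$, and its zeros among such tuples will satisfy (b) and (c). This suffices. Indeed, put $\Theta=\Phi+M\sum_iG(x_i)$, where the sum is over all clouds. For large $M$, the terms $M\lambda I(x_i)$ outweigh the negative terms, so $\Theta$ is a form and satisfies (a). It is also positive whenever some state lies outside $X$.

For $x,y\in X$, let $d(x,y)$ be the minimum of $\sum_i\Psi(z_{i-1},z_i)$ over the sequences $x=z_0,\ldots,z_r=y$ in $X$. Since $r>|X|$, this is a shortest-path pseudometric. It is invariant under $\sigma$. Put
\[
\delta(x)=d(x,\sigma x),\qquad \beta=\min_{x\in X_*}\frac{\delta(x)}{I(x)},
\]
and let $a\in X_*$ attain the minimum.

\emph{Case 1: $\beta=0$.} Put $\Phi=\sum_{i\in\mathbb{Z}_r}\Psi(x_i,\sigma x_{i+1})$. Its zero set is closed under cyclic shifts and satisfies (b). By \eqref{eq:twist}, it contains no constant tuple from $X_*$. There is a sequence $a=z_0,\ldots,z_r=\sigma a$ with all $\Psi(z_{i-1},z_i)=0$. Put $x_i=\sigma^iz_i$. Then $x_r=x_0$ because $r$ is odd, and this tuple is a zero of $\Phi$ in $X_*^r$.

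\emph{Case 2: $\beta>0$.} For $x,y\in X$ put
\[
S(x,y)=d(x,y)+d(x,\sigma y)-\tfrac\beta2\big(I(x)+I(y)\big).
\]
The triangle inequality gives $d(x,y)+d(x,\sigma y)\ge\max(\delta(x),\delta(y))$, and $\delta\ge\beta I$ holds on all of $X$. Hence
\[
S(x,y)\ge\tfrac\beta2\,|I(x)-I(y)| .
\]
The function $S$ is symmetric, and $S(a,a)=S(a,\sigma a)=0$.

Let $Y\subseteq X^r$ consist of the tuples with $S(x_i,x_j)=0$ for all $i<j$. The value of $I$ is the same at all entries of such a tuple, so $Y\subseteq X_0^r\cup X_*^r$. Put $Q=\sum_{i<j}d(x_i,\sigma x_j)$, and let $\theta$ be the minimum of $Q/\sum_iI(x_i)$ on the nonempty set $Y\cap X_*^r$. For large $M'$, the function
\[
Q-\theta\sum_iI(x_i)+M'\sum_{i<j}S(x_i,x_j)
\]
is nonnegative on $X^r$ and has all its zeros in $Y$. It is invariant under permuting the entries, and has a zero in $X_*^r$.

A constant tuple $(x,\ldots,x)$ in $Y\cap X_*^r$ has $\delta(x)=\beta I(x)$. Its ratio $Q/\sum_iI(x_i)$ is therefore $\binom r2\beta/r$. The tuple $(\sigma a,a,\ldots,a)\in Y$ has the smaller ratio $\binom{r-1}2\beta/r$. So no constant tuple from $X_*$ is a zero.

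To obtain $\Phi$, replace each occurrence of $d$ by its defining sum, using new auxiliary clouds. All occurrences of $d$ have positive coefficients. Minimizing over the auxiliary states in $X$ thus recovers the function above.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Membership in NP is known \cite{FHM}. We reduce from graph $3$-colouring.

The relation $R_*$ on $X_*$ has no cyclic polymorphism of arity $r$. Applied to the $r$ shifts of a tuple in $R_*$, such an operation would produce a constant tuple. By Theorem~\ref{thm:cyclic}, a primitive positive formula $\chi(\bar x,\bar y)$ over $R_*$ defines a digraph that has homomorphisms to and from $K_3$. Fix a homomorphism $i\mapsto\bar a_i$ from $K_3$. For each of the six ordered pairs $(i,i')$ of distinct colours, fix a satisfying assignment to all variables of $\chi$ that extends $(\bar a_i,\bar a_{i'})$.

\emph{The gadget.} Take a cloud for each variable of $\chi$. For each $R_*$-atom of $\chi$, place a copy of $\Theta$ on the corresponding clouds, with new auxiliary clouds. For each summand $g_e(u)$ of each copy of $\Theta$, add a \emph{private copy} of $K$ in which $e$ lies on $u$ and all other arguments are new. The private copies are the constraints of the gadget. Every argument has a sort in $V$.

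Extend the six assignments to six worlds of the gadget in which all copies of $\Theta$ vanish. Make the new arguments of the private copies false in these worlds. Write $\langle h\rangle$ for the average of a function $h$ over the six worlds. Give atom $j$ of a private copy the threshold
\[
\tau_j=t_j^*+\varepsilon\big(\langle f_j\rangle-\E_\mu f_j\big)+\gamma .
\]
Here $\varepsilon\in(0,1)$ is a fixed rational number, small enough that $\tau\in U$ for all sufficiently small $\gamma\ge0$. Each atom is strict or non-strict as its scheme prescribes.

Given a graph with $m\ge1$ edges, orient the edges arbitrarily and take one gadget for each. Gadgets share the clouds of $\bar x$ or $\bar y$ at a common vertex. Identify clouds that are linked by equality atoms of $\chi$. Identifications respect sorts, so the arguments within a private copy remain distinct. Set $\gamma=\gamma_0/m$ for a small rational constant $\gamma_0>0$. This produces an input of $\cons(\Gamma)$ in polynomial time. The coefficients of $\Theta$ are used only in the analysis and need not be rational.

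\emph{A colouring gives a solution.} Suppose that the graph has a proper $3$-colouring. Define $P$ as follows. With probability $1-\varepsilon$, draw a world from $\mu$ and give every argument the value of its sort. With probability $\varepsilon$, permute the colours uniformly at random, and use in each gadget the world belonging to the colours of its edge. These worlds agree on shared and identified clouds.

Each edge receives each of the six pairs of colours with equal probability. Hence every atom has
\[
\tau_j-\E_Pf_j=t_j^*-\E_\mu f_j+\gamma .
\]
Every atom satisfied by $\mu$ in $K(t^*)$ is therefore strictly satisfied by $P$. By Lemma~\ref{lem:tight}(a), $P$ satisfies all private copies. Its probabilities have a common denominator $N$ that depends only on $\varepsilon$ and $\mu$.

\emph{A solution gives a colouring.} Let $P$ satisfy all constraints. Below, the constants in $O(\cdot)$ are independent of the graph. Apply Lemma~\ref{lem:tight}(a) and (b) to the private copy attached to a summand $g_e(u)$. We obtain
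\[
s_{e,u}:=\varepsilon\langle g_e(u)\rangle+\gamma\|w\|_1-\E_P\,g_e(u)\ \ge\ 0 .
\]
Sum these quantities with the positive coefficients $c_{e,u}$ of one copy of $\Theta$. Since $\langle\Theta\rangle=0$, we get
\[
\sum c_{e,u}s_{e,u}+\E_P\Theta=O(\gamma).
\]
All terms on the left are nonnegative, so each of them is $O(\gamma)$.

This has two consequences. First, the positive values of $\Theta$ are bounded away from zero. So the probability that some copy of $\Theta$ is nonzero is $O(m\gamma)=O(\gamma_0)$. Second, by Lemma~\ref{lem:relation}(a), every main cloud has $\E_PI=\varepsilon\langle I\rangle+O(\gamma)$. Its six states lie in $X_*$, so $\langle I\rangle>0$. For small $\gamma_0$, each main cloud thus has $I>0$ with probability at least some $c>0$ that does not depend on $\gamma_0$ or on the graph.

Choose $\gamma_0$ so that the first probability is less than $c$. Consider the $R_*$-atoms of all gadgets, and call two of them connected if they share a cloud. Pick a main cloud in a connected component. In some world, this cloud has $I>0$ and all copies of $\Theta$ vanish. By Lemma~\ref{lem:relation}(b), all main clouds of the component then have states in $X_*$, and these states satisfy all its $R_*$-atoms.

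Do this separately for each component, and assign arbitrary states in $X_*$ to variables that occur in no $R_*$-atom. Then $\chi$ holds on every edge. The graph maps homomorphically to the digraph defined by $\chi$, and hence to $K_3$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dich}}]
All three problems are in NP \cite{FHM}. If $\Gamma$ is not local, they are NP-hard by Theorem~\ref{thm:main}. Assume that $\Gamma$ is local. By Proposition~\ref{prop:shadow}, we must decide whether the shadows and the additional term-free constraints have a common point. Each shadow involves a bounded number of coordinates and inequalities.

\emph{Part 1.} Suppose that the shadows $S_i$ are convex. Let $Q$ be the polytope defined by their closures and the linear atomic constraints. Reject if $Q$ is empty. Otherwise, find a point $z$ in the relative interior of $Q$ by linear programming, and accept if it lies in every $S_i$.

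If $z\notin S_i$, then $z$ lies in a proper face of the closure of $S_i$, because a convex set contains the relative interior of its closure. This face contains all of $Q$. Replace $S_i$ by its intersection with the face, and repeat. No solution is lost, and the dimension of $S_i$ drops. Each $S_i$ is replaced a bounded number of times, so the algorithm runs in polynomial time.

Now suppose that some $\sh(\varphi)$ is not convex. It contains rational points $a,a'$ and misses a point between them. Lower the thresholds of the strict atoms slightly. This gives an instance $\varphi'$ whose shadow contains $a$ and $a'$ and has its closure inside $\sh(\varphi)$. The segment from $a$ to $a'$ therefore contains an open interval that misses $\sh(\varphi')$. Move $a$ and $a'$, within this shadow, close to the ends of a maximal such interval. We may then assume that $a+s(a'-a)\notin\sh(\varphi')$ for $0.1<s<0.9$.

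For each Boolean variable, take an argument $\xz$ and a new copy of $\varphi'$. Use linear equations to set the labelling of this copy to $a+p(\xz)(a'-a)$. The values $0$ and $1$ are possible for $p(\xz)$, and the values in $(0.1,0.9)$ are not. The equations $p(\xz_1)+p(\xz_2)+p(\xz_3)=1$ now encode positive one-in-three satisfiability, which is NP-hard \cite{Schaefer}.

\emph{Part 2.} Threshold rules are median-closed. Bodirsky and Mamino show that every median-closed semilinear set is defined by a conjunction of certain two-variable clauses, called bends, and that conjunctions of bends can be solved in polynomial time \cite[Theorem 3.2 and Section 5]{BM}. Their conversion uses quantifier elimination. It takes polynomial time here, because the numbers of coordinates and inequalities in a shadow are bounded. This gives the algorithm.

Suppose that $a^1,a^2,a^3\in\sh(\varphi)$ have a median outside $\sh(\varphi)$. We can take them to be rational. Let $B_i$ be the smallest box containing the two points other than $a^i$. Threshold rules can express that $p(\xz_i)>0.5$ forces the labelling of a new copy of $\varphi$ into $B_i$. Any two of the boxes share one of the three points, whereas all three share only the median. Reading $p(\xz_i)>0.5$ as truth, we obtain the clause $\neg\xz_1\lor\neg\xz_2\lor\neg\xz_3$. Threshold rules also give all clauses of two literals, so we can encode $3$-satisfiability.

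\emph{Part 3.} Without disjunction, every shadow is convex, and the algorithm of part 1 applies.
\end{proof}

\end{document}
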